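# Covariance-Aware Private Mean Estimation Without a Safety Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Gaboardi, Smith, Ullman, and Zakynthinou proved that the mean of a $d$-dimensional Gaussian with unknown covariance can be estimated to Mahalanobis error $\alpha$, under $(\varepsilon,\delta)$-differential privacy, from roughly $d/\alpha^2+d/(\alpha\varepsilon)+\log(1/\delta)/\varepsilon$ samples. We give a short proof of this theorem. Like theirs, our estimator runs the exponential mechanism on points of large Tukey depth. Instead of first testing that the data set is "safe," it discards the sampled point if its depth lies in a band of random width. Privacy follows on every input by moving the edges of the band by one, and accuracy follows from one change of variables.

The proof removes a logarithmic term from the sample bound and retains robustness to corruptions. Its two main lemmas also prove the guarantee of the original Tukey depth algorithm. Running the estimator on block means gives the sample bound of Brown et al. for subgaussian distributions.

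## 1 Introduction

A statistic computed from sensitive records can expose the people behind those records. *Differential privacy* [DMNS06] rules this out by limiting how much one record can affect the distribution of the output. The most basic question about its statistical cost is how many samples are needed to estimate a mean.

**Background: Private Mean Estimation with Unknown Covariance.** We observe $n$ independent samples from $\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$ and measure error in the *Mahalanobis norm* $\|v\|_\Sigma=\|\Sigma^{-1/2}v\|_2$. Without privacy, $O(d/\alpha^2)$ samples give error $\alpha$. A private estimator could try to learn $\Sigma$ first, but that task needs $\Omega(d^{3/2})$ samples [KMS22]. Brown, Gaboardi, Smith, Ullman, and Zakynthinou [BGSUZ21] showed that the mean needs only a number of samples linear in $d$, with no prior bounds on $\mu$ or $\Sigma$.

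**The Safety Bottleneck.** Their estimator restricts the exponential mechanism [MT07] to points of Tukey depth at least $1/4$. This set depends on the data, so the sampler alone is not private. Much of their proof is spent repairing it. They define *safe* data sets and privately test the distance to an unsafe one, using propose-test-release [DL09]. They then derive safety from a condition on weights, derive distance from unsafety from a condition on volumes, and verify the volume condition for Gaussian data. A separate calculation, which sums over all depth levels, bounds the error.

**Our Work: A Proof from Two Short Lemmas.** A small change to the sampler makes it private on every input, and all of these steps can then be dropped.

**Theorem 1.1 (Informal).** *There is an $(\varepsilon,\delta)$-differentially private estimator $\mathcal A$ such that, for every $\mu$, every $\Sigma\succ0$, and every $\alpha\le1$, with high probability over $x\sim\mathcal N(\mu,\Sigma)^{\otimes n}$ and the coins of $\mathcal A$,*
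$$n\gtrsim \frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\quad\Longrightarrow\quad\|\mathcal A(x)-\mu\|_\Sigma\le\alpha .$$
*Only an absolute constant is hidden.*

This is the main theorem of [BGSUZ21] (their Theorem 1.1, formally their Theorem 3.2), without its additive term $\log(1/\alpha\varepsilon)/(\alpha\varepsilon)$. Our formal version is Theorem 3.1. The only outside result in the proof is the Vapnik–Chervonenkis inequality for halfspaces, which the original proof also quotes. Like the original estimator, ours is computationally inefficient.

**Beyond Gaussian Data.** Brown et al. treat subgaussian distributions with a second algorithm and a separate privacy analysis. We obtain their sample bound by running the same estimator on block means.

**Theorem 1.2 (Informal).** *For $\alpha,\varepsilon\le1$, there is an $(\varepsilon,\delta)$-differentially private estimator $\mathcal A$ such that, for samples from any subgaussian distribution with mean $\mu$ and covariance $\Sigma\succ0$, with high probability,*
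$$n\gtrsim \frac d{\alpha^2}+\frac d{\alpha\varepsilon^2}+\frac{\log(1/\delta)}{\alpha\varepsilon}\quad\Longrightarrow\quad\|\mathcal A(x)-\mu\|_\Sigma\le\alpha .$$
*The hidden factor depends only on the subgaussian constant.*

### 1.1 Techniques

**A Band of Random Width.** Fix a score threshold $t$ and draw a random number $r\approx\log(1/\delta)/\varepsilon$. We sample among the points of score at least $t-r$, but release the sample only if its score is at least $t+r$. Samples in the band $[t-r,t+r)$ are replaced by `FAIL`.

Changing one record moves each score by at most one. If we also replace $r$ by $r-1$, the sampling region shrinks and the release region grows. Thus no released point becomes less likely, apart from the usual factor $e^\varepsilon$ of the exponential mechanism. If we replace $r$ by $r+1$, the band grows and the release region shrinks, which gives the same comparison for `FAIL`. Laplace noise in $r$ hides either shift. No volume estimate or property of the data is needed.

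**Contraction Toward the Mean.** On Gaussian data, moving an inaccurate point five sixths of the way to $\mu$ raises its Tukey depth by $\Omega(\alpha)$. This map multiplies volume by $6^{-d}$ and the sampling density by $e^{\Omega(\alpha\varepsilon n)}$. Inaccurate points therefore have total probability at most $6^de^{-\Omega(\alpha\varepsilon n)}$. The accurate points lie above the band, so the same estimate bounds the probability of `FAIL`.

### 1.2 Additional Related Work

**Other Proofs and Estimators.** The closest work is [BGSUZ21], from which we take the restricted sampler and the comparison of empirical depth with Gaussian depth. Tukey depth is also used as a score in [KSS20, LKKO21]. Amin et al. [AJRV23] simplified the algorithm by replacing distance from unsafety with a proxy computed from volumes, and Brown and Zakynthinou [BZ25] implemented this version. Its analysis still uses the original safety lemmas, and adds a sensitivity bound for the proxy.

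The approximate-privacy frameworks of [LKO22, AUZ23] also use propose-test-release. That of Hopkins et al. [HKMN23] rejects according to the best score, and its privacy proof needs a worst-case bound on volume ratios. Polynomial-time estimators with more involved analyses appear in [BHS23, KDH23].

**Private Selection.** Shifting a noisy threshold is the idea behind the sparse vector technique (see [DR14, Section 3.6]). Chaudhuri, Hsu, and Song [CHS14] sample from a data-dependent finite set after privately certifying a margin. Durfee and Rogers [DR19] add an abort option to such a set. Kothari, Manurangsi, and Velingker [KMV22] check the noisy score of a sample drawn from a fixed set. We have not seen the random band or its two-way shift argument (Lemma 3.7) in earlier work.

Scaling arguments for the exponential mechanism are known for concave scores. See [BST14], and [CSS26, Lemma 6.10] for a proof by contraction. Lemma 3.5 adapts that idea to empirical Tukey depth, which is not concave.

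**Median of Means.** Minsker [Min19] analyzed medians of block means through the Berry–Esseen theorem, and Brunel and Avella-Medina [BA20] used this for private estimation in one dimension. Section 4 applies the idea to all halfspaces at once. We claim no new rate there: Liu, Kong, and Oh [LKO22] obtain the same dependence on $d,\alpha,\varepsilon$ under third moments, up to logarithms, and a better one for subgaussian data.

### 1.3 Organization

Section 2 fixes notation. Section 3 contains the whole proof of Theorem 1.1, and Section 4 deduces Theorem 1.2. Appendix A proves the guarantee for the original Tukey depth algorithm of [BGSUZ21].

## 2 Preliminaries

Data sets $x,x'\in(\mathbb R^d)^n$ are *neighbors*, written $x\sim x'$, if they differ in at most one entry. A function has *sensitivity one* if its values on neighbors differ by at most one. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

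**Definition 2.1 (Differential Privacy [DMNS06]).** Random variables $U,V$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[U\in W]\le e^\varepsilon\Pr[V\in W]+\delta$ for every measurable $W$, and likewise with $U$ and $V$ exchanged. An algorithm is *$(\varepsilon,\delta)$-differentially private* if its outputs on any two neighbors are $(\varepsilon,\delta)$-indistinguishable.

A variable $Z\sim\mathrm{Lap}(1/\varepsilon)$ has density $\frac\varepsilon2e^{-\varepsilon|z|}$. It is symmetric, and $\Pr[Z\ge u]\le\frac12e^{-\varepsilon u}$ for every real $u$.

Write $P_x$ for the empirical distribution of $x$. For distributions $P,Q$ on $\mathbb R^d$, let
$$\Delta(P,Q)=\sup_H|P(H)-Q(H)|,$$
where $H$ ranges over closed halfspaces. These have VC dimension $d+1$, which gives the following classical bound.

**Fact 2.2 (Uniform Convergence [VC71, Tal94]).** *There is an absolute constant $c_0$ with the following property. If $P$ is any distribution on $\mathbb R^d$, $0<\eta,\beta<1$, and $n\ge c_0(d+\log(1/\beta))/\eta^2$, then $x\sim P^{\otimes n}$ satisfies $\Delta(P_x,P)\le\eta$ with probability at least $1-\beta$.*

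## 3 Random-Band Mechanism

Let $q(x;y)$ be a real score that has sensitivity one in $x$ and is measurable in $y\in\mathbb R^d$. Define the *weight* of a measurable set $E$ by
$$w_x(E)=\int_Ee^{\varepsilon q(x;y)/2}\,dy\in[0,\infty].$$
Fix a threshold $t$. For $r\in\mathbb R$, define the *sampling region*, the *band*, and the *release region* by
$$S_r(x)=\{y:q(x;y)\ge t-r\},\qquad B_r(x)=\{y:t-r\le q(x;y)<t+r\},\qquad K_r(x)=S_r(x)\setminus B_r(x).$$
For $r\ge0$ we have $K_r(x)=\{y:q(x;y)\ge t+r\}$. For $r\le0$ the band is empty.

> **Algorithm 1: Random-Band Mechanism $\mathcal A(x)$**
>
> **Input:** data set $x$, score $q$, threshold $t$, privacy parameters $\varepsilon,\delta>0$.
>
> 1. Set $k=1+\log(1/\delta)/\varepsilon$ and $r=k+Z$, where $Z\sim\mathrm{Lap}(1/\varepsilon)$.
> 2. If $w_x(S_r(x))$ is $0$ or $\infty$, return `FAIL`.
> 3. Draw $y\in S_r(x)$ with density proportional to $e^{\varepsilon q(x;y)/2}$.
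> 4. If $y\in B_r(x)$, return `FAIL`. Otherwise return $y$.

We write $\mathcal M_r(x)$ for the output of steps 2–4 with a fixed value of $r$.

### 3.1 Main Algorithm

The *Tukey depth* of $y$ is
$$T_x(y)=\min_{v\ne0}P_x\big(\{z:\langle z,v\rangle\ge\langle y,v\rangle\}\big).$$
Our estimator is Algorithm 1 with $q(x;y)=nT_x(y)$ and $t=n/4$. This score is a minimum of counts, so it has sensitivity one. It is measurable because its upper level sets are intersections of closed sets.

**Theorem 3.1 (Privacy and Accuracy).** *For all $\varepsilon,\delta>0$, the estimator is $(2\varepsilon,\delta)$-differentially private. There is an absolute constant $C$ such that the following holds for all $\varepsilon>0$, $0<\alpha\le1$, $0<\beta,\delta<1$, $\mu\in\mathbb R^d$, and $\Sigma\succ0$. If $x\sim\mathcal N(\mu,\Sigma)^{\otimes n}$ and*
$$n\ge C\left(\frac{d+\log(1/\beta)}{\alpha^2}+\frac{d+\log(1/\beta)}{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\right),\tag{1}$$
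*then with probability at least $1-3\beta$ the estimator returns a point $\hat\mu$ with $\|\hat\mu-\mu\|_\Sigma\le\alpha$.*

Halving $\varepsilon$ gives Theorem 1.1. The robustness guarantee of [BGSUZ21] also holds, for the same range of corruption rates.

**Theorem 3.2 (Robustness).** *In the setting of Theorem 3.1, let $0<\tau\le1/34$ and suppose (1) holds with $\alpha=\tau$. Suppose an adversary inspects $x$ and replaces at most $\tau n$ entries. On the resulting data set, the estimator returns $\hat\mu$ with $\|\hat\mu-\mu\|_\Sigma\le16\tau$ with probability at least $1-3\beta$.*

### 3.2 Accuracy Analysis

We first recall the standard relation between depth and distance, and then apply the contraction.

#### 3.2.1 Depth on Typical Data

**Definition 3.3 (Typicality).** A data set $x$ is *$\eta$-typical* for $\mathcal N(\mu,\Sigma)$ if $\Delta(P_x,\mathcal N(\mu,\Sigma))\le\eta$.

**Lemma 3.4.** *If $x$ is $\eta$-typical, then $|T_x(y)-\Phi(-\|y-\mu\|_\Sigma)|\le\eta$ for all $y$.*

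*Proof.* The halfspace $\{z:\langle z,v\rangle\ge\langle y,v\rangle\}$ has Gaussian mass $\Phi\big(-\langle y-\mu,v\rangle/\sqrt{v^T\Sigma v}\big)$, and its empirical mass is within $\eta$ of this. Now minimize over $v\neq0$. By Cauchy–Schwarz, the maximum of $\langle y-\mu,v\rangle/\sqrt{v^T\Sigma v}$ is $\|y-\mu\|_\Sigma$. ∎

#### 3.2.2 The Sampler Is Accurate

**Lemma 3.5 (Contraction).** *Let $x$ be $\eta$-typical with $0<\eta\le1/32$, and let $|r|\le n/32$. Then $0<w_x(S_r(x))<\infty$. With probability at least $1-6^de^{-\varepsilon\eta n/2}$, the sampler $\mathcal M_r(x)$ returns a point $y$ with $\|y-\mu\|_\Sigma\le15\eta$.*

*Proof.* Write $s(y)=\|y-\mu\|_\Sigma$, $S=S_r(x)$, and $G=\{y:s(y)\le15\eta\}$. We use Lemma 3.4 and two numerical facts: $\Phi(-1)<3/16$, and $0.24\le\Phi'\le0.4$ on $[-1,0]$.

If $y\in G$, then $T_x(y)\ge\frac12-0.4\cdot15\eta-\eta\ge\frac9{32}$, so $q(x;y)\ge t+|r|$. If $y\in S$, then $\Phi(-s(y))\ge\frac14-\frac1{32}-\eta\ge\frac3{16}$, so $s(y)<1$. Hence
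$$G\subseteq K_r(x)\subseteq S\subseteq\{y:s(y)<1\}.$$
In particular, $0<w_x(S)<\infty$, and every sample that lands in $G$ is released.

It remains to bound the weight of $D=S\setminus G$. Let $\psi(y)=\mu+(y-\mu)/6$. For $y\in D$, we have $15\eta<s(y)<1$, so
$$T_x(\psi(y))-T_x(y)\ge\Phi\big(-s(y)/6\big)-\Phi\big(-s(y)\big)-2\eta\ge0.24\cdot\tfrac56\,s(y)-2\eta\ge\eta .$$
Thus $\psi(D)\subseteq S$, and a change of variables gives
$$w_x(S)\ge w_x(\psi(D))=6^{-d}\int_De^{\varepsilon nT_x(\psi(y))/2}\,dy\ge6^{-d}e^{\varepsilon\eta n/2}\,w_x(D).$$
The sample lands in $D$ with probability $w_x(D)/w_x(S)\le6^de^{-\varepsilon\eta n/2}$. ∎

**Corollary 3.6.** *Let $x$ be $\eta$-typical with $0<\eta\le1/32$, let $0<\beta,\delta<1$, and suppose*
$$n\ge\frac{4(d+\log(1/\beta))}{\eta\varepsilon}+32\left(1+\frac{\log(1/\delta)}{\varepsilon}\right).$$
*Then with probability at least $1-2\beta$, the estimator returns $\hat\mu$ with $\|\hat\mu-\mu\|_\Sigma\le15\eta$.*

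*Proof.* With probability at least $1-\beta$, step 1 gives $|r|\le k+\log(1/\beta)/\varepsilon\le n/32$. Lemma 3.5 applies to each such $r$, and $6^de^{-\varepsilon\eta n/2}\le(6/e^2)^d\beta^2\le\beta$. ∎

### 3.3 Privacy Analysis

This part applies to every score of sensitivity one. For $x\sim x'$ and any measurable $E$, sensitivity gives
$$e^{-\varepsilon/2}w_{x'}(E)\le w_x(E)\le e^{\varepsilon/2}w_{x'}(E).\tag{2}$$
In particular, $w_x$ and $w_{x'}$ vanish on the same sets and are finite on the same sets.

**Lemma 3.7 (Shift).** *For all $x\sim x'$, $r\ge1$, and measurable $E\subseteq\mathbb R^d$,*
$$\Pr[\mathcal M_r(x)\in E]\le e^\varepsilon\Pr[\mathcal M_{r-1}(x')\in E],\tag{3}$$
$$\Pr[\mathcal M_r(x)=\mathtt{FAIL}]\le e^\varepsilon\Pr[\mathcal M_{r+1}(x')=\mathtt{FAIL}].\tag{4}$$

*Proof.* Let $S,B,K$ be the three regions for $(x,r)$.

For (3), let $S',K'$ be the regions for $(x',r-1)$. Since scores move by at most one and $r-1\ge0$,
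$$K\subseteq K'\subseteq S'\subseteq S.$$
We may assume that the left side of (3) is positive. Then $w_x(K)>0$ and $w_x(S)<\infty$, so $0<w_{x'}(S')<\infty$, and neither run stops in step 2. By the inclusions and (2),
$$\Pr[\mathcal M_r(x)\in E]=\frac{w_x(E\cap K)}{w_x(S)}\le\frac{w_x(E\cap K')}{w_x(S')}\le e^\varepsilon\frac{w_{x'}(E\cap K')}{w_{x'}(S')}=e^\varepsilon\Pr[\mathcal M_{r-1}(x')\in E].$$

For (4), let $S',B',K'$ instead be the regions for $(x',r+1)$. Now
$$K'\subseteq K\subseteq S\subseteq S'\qquad\text{and}\qquad B\subseteq B'.$$
We may assume that $\mathcal M_{r+1}(x')$ fails with probability less than one. Then $w_{x'}(K')>0$ and $w_{x'}(S')<\infty$, so $0<w_x(S)<\infty$, and again neither run stops in step 2. The ratio $b/(a+b)$ is nondecreasing in $b$ and nonincreasing in $a$. Therefore
$$\Pr[\mathcal M_r(x)=\mathtt{FAIL}]=\frac{w_x(B)}{w_x(K)+w_x(B)}\le\frac{w_x(B')}{w_x(K')+w_x(B')}\le e^\varepsilon\frac{w_{x'}(B')}{w_{x'}(S')}.$$
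The last fraction is $\Pr[\mathcal M_{r+1}(x')=\mathtt{FAIL}]$. ∎

The two theorems now follow.

*Proof of Theorem 3.1.* For privacy, let $f$ be the density of $r$. It satisfies $f(r)\le e^\varepsilon f(r\pm1)$, and $\Pr[r<1]\le\delta$. Fix $x\sim x'$ and a measurable set $W$ of outputs. Split it into $E=W\cap\mathbb R^d$ and $F=W\cap\{\mathtt{FAIL}\}$. By Lemma 3.7,
$$\begin{aligned}
\Pr[\mathcal A(x)\in W]&\le\delta+\int_1^\infty f(r)\Big(\Pr[\mathcal M_r(x)\in E]+\Pr[\mathcal M_r(x)\in F]\Big)dr\\
&\le\delta+e^{2\varepsilon}\int_1^\infty\Big(f(r-1)\Pr[\mathcal M_{r-1}(x')\in E]+f(r+1)\Pr[\mathcal M_{r+1}(x')\in F]\Big)dr\\
&\le\delta+e^{2\varepsilon}\Big(\Pr[\mathcal A(x')\in E]+\Pr[\mathcal A(x')\in F]\Big)\\
&=\delta+e^{2\varepsilon}\Pr[\mathcal A(x')\in W].
\end{aligned}$$

For accuracy, set $\eta=\alpha/32$. When $C$ is large enough, (1) implies the sample requirements of Fact 2.2 and Corollary 3.6. The former makes $x$ $\eta$-typical with probability at least $1-\beta$. The latter then gives error at most $15\eta\le\alpha$, except with probability $2\beta$. ∎

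*Proof of Theorem 3.2.* For $C$ large enough, the clean data are $(\tau/16)$-typical with probability at least $1-\beta$. Replacing $\tau n$ entries changes the empirical mass of any halfspace by at most $\tau$. The corrupted data are thus $\eta$-typical with $\eta=17\tau/16\le1/32$. Corollary 3.6 gives error at most $15\eta\le16\tau$, except with probability $2\beta$. ∎

## 4 Subgaussian Data

Let $P$ have mean $\mu$ and covariance $\Sigma\succ0$. For $X\sim P$ and $v\ne0$, put $\xi_v=\langle X-\mu,v\rangle/\sqrt{v^T\Sigma v}$. We assume only that, for a given $\rho\ge1$,
$$\mathbb E|\xi_v|^3\le\rho\qquad\text{for all }v\ne0.\tag{5}$$
The subgaussian assumption of [BGSUZ21] is that $\mathbb Ee^{\lambda\xi_v}\le e^{c\lambda^2/2}$ for all $\lambda$ and $v$. It gives $\Pr[|\xi_v|\ge s]\le2e^{-s^2/(2c)}$, and integrating this tail yields (5) with $\rho=8c^{3/2}$.

> **Algorithm 2: Random-Band Mechanism on Block Means**
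>
> **Input:** data set $x$, parameters $\varepsilon,\delta,\alpha,\rho$.
>
> 1. Set $m=\lceil4096\rho^2/\alpha\rceil$ and $N=\lfloor n/m\rfloor$. If $N=0$, return `FAIL`.
> 2. Split the first $Nm$ entries into consecutive blocks of size $m$, with means $z_1,\dots,z_N$.
> 3. Run the estimator of Section 3.1 on $z=(z_1,\dots,z_N)$.

**Theorem 4.1 (Privacy and Accuracy under Third Moments).** *For all $\varepsilon,\delta>0$, Algorithm 2 is $(2\varepsilon,\delta)$-differentially private. There is an absolute constant $C$ such that the following holds for $0<\alpha\le1$ and $0<\beta,\delta<1$. If $P$ satisfies (5), $x\sim P^{\otimes n}$, and*
$$n\ge C\rho^2\left(\frac{d+\log(1/\beta)}{\alpha^2}+\frac{d+\log(1/\beta)}{\alpha^{3/2}\varepsilon}+\frac{\log(1/\delta)}{\alpha\varepsilon}\right),\tag{6}$$
*then with probability at least $1-3\beta$ the algorithm returns $\hat\mu$ with $\|\hat\mu-\mu\|_\Sigma\le\alpha$.*

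We use one more classical result.

**Fact 4.2 (Berry–Esseen; see [vB72] for the constant).** *If $\xi_1,\dots,\xi_m$ are i.i.d. with mean $0$, variance $1$, and $\mathbb E|\xi_1|^3\le\rho$, then $\big|\Pr[m^{-1/2}\sum_i\xi_i\le s]-\Phi(s)\big|\le\rho/\sqrt m$ for every $s\in\mathbb R$.*

*Proof of Theorem 4.1.* One entry of $x$ affects at most one entry of $z$, so privacy follows from Theorem 3.1.

Set $\eta=\sqrt\alpha/32$ and let $Q$ be the law of $z_1$. Applying Fact 4.2 in each direction gives
$$\Delta\big(Q,\mathcal N(\mu,\Sigma/m)\big)\le\rho/\sqrt m\le\eta/2.$$
For $C$ large enough we have $n\ge m$, so $N\ge n/(2m)\ge n\alpha/(8194\rho^2)$. By (6), $N$ then meets the sample requirements of Fact 2.2 at accuracy $\eta/2$ and of Corollary 3.6.

With probability at least $1-\beta$, we thus have $\Delta(P_z,Q)\le\eta/2$, which makes $z$ $\eta$-typical for $\mathcal N(\mu,\Sigma/m)$. Except with a further probability $2\beta$,
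$$\|\hat\mu-\mu\|_\Sigma=\frac{\|\hat\mu-\mu\|_{\Sigma/m}}{\sqrt m}\le\frac{15\eta}{\sqrt m}\le\frac{15\eta^2}2\le\alpha.\qquad∎$$

Theorem 1.2 follows because $2/(\alpha^{3/2}\varepsilon)\le1/\alpha^2+1/(\alpha\varepsilon^2)$. More precisely, take $\varepsilon\le1$, a constant $\rho$, and $\beta<1/3$ (otherwise the guarantee is vacuous). The right side of (6) is then
$$O\left(\frac d{\alpha^2}\log\frac1\beta+\frac d{\alpha\varepsilon^2}\log\frac1{\delta\beta}\right).$$
The formal subgaussian bound in [BGSUZ21] is this expression with further logarithmic factors in the second term. So Algorithm 2 attains the guarantee of their second algorithm, which we do not analyze. The target $\alpha$ need not be supplied by the user: given the other parameters, one can take the smallest $\alpha$ that satisfies (6).

## A The Original Tukey Depth Mechanism

Theorem 3.2 of [BGSUZ21] is phrased in terms of their particular algorithm. Lemmas 3.5 and 3.7 prove that statement too.

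Their restricted sampler is $\mathcal M_0$, which we take to fail when its density cannot be normalized. Call $z$ *safe* if $\mathcal M_0(z)$ and $\mathcal M_0(z')$ are $(\varepsilon,\delta)$-indistinguishable for every $z'\sim z$. Let $h(x)$ be the Hamming distance from $x$ to the nearest unsafe data set. Their algorithm draws $Z\sim\mathrm{Lap}(1/\varepsilon)$ and returns `FAIL` if $h(x)+Z<\frac1\varepsilon\log\frac1{2\delta}$. Otherwise it returns $\mathcal M_0(x)$.

**Theorem A.1.** *For all $\varepsilon,\delta>0$, this algorithm is $(2\varepsilon,e^\varepsilon\delta)$-differentially private. With $q(x;y)=nT_x(y)$ and $t=n/4$, it satisfies the accuracy guarantee of Theorem 3.1, for a suitable absolute constant $C$.*

*Proof.* Privacy is the usual propose-test-release argument [DL09]. Let $x\sim x'$. If $\mathcal M_0(x)$ and $\mathcal M_0(x')$ are not $(\varepsilon,\delta)$-indistinguishable, then $h(x)=h(x')=0$. Both runs then fail with probability at least $1-\delta$, so their outputs are $(0,\delta)$-indistinguishable.

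Otherwise, view the output as a function of two independent variables, the test outcome and the sample from $\mathcal M_0$. The test outcomes on $x$ and $x'$ are $(\varepsilon,0)$-indistinguishable because $h$ has sensitivity one. The samples are $(\varepsilon,\delta)$-indistinguishable. Replacing one variable at a time gives $(2\varepsilon,e^\varepsilon\delta)$.

For accuracy, set $\eta=\alpha/64$. When $C$ is large enough, (1) makes $x$ $\eta$-typical with probability at least $1-\beta$, and it implies
$$\frac n{64}-1\ge\frac1\varepsilon\log\frac1{\delta\beta},\qquad6^de^{-\varepsilon n/64}\le\delta,\qquad6^de^{-\varepsilon\eta n/2}\le\beta.$$
Fix such an $x$, and let $z\sim z'$ both be within Hamming distance $n/64$ of it. Both are $(1/32)$-typical. By Lemma 3.5, $\mathcal M_1(z)$ fails with probability at most $\delta$, while $\mathcal M_0(z)$, whose band is empty, never fails.

Since $K_1(z)\subseteq S_0(z)\subseteq S_1(z)$, the difference $\Pr[\mathcal M_0(z)\in\cdot\,]-\Pr[\mathcal M_1(z)\in\cdot\,]$ is a nonnegative measure on $\mathbb R^d$. Its total mass is $\Pr[\mathcal M_1(z)=\mathtt{FAIL}]\le\delta$. Together with (3), this gives, for all measurable $E\subseteq\mathbb R^d$,
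$$\Pr[\mathcal M_0(z)\in E]\le\Pr[\mathcal M_1(z)\in E]+\delta\le e^\varepsilon\Pr[\mathcal M_0(z')\in E]+\delta.$$
The same holds with $z$ and $z'$ exchanged. Every data set within distance $n/64-1$ of $x$ is therefore safe, so $h(x)\ge\frac1\varepsilon\log\frac1{\delta\beta}$, and the test fails with probability at most $\beta$.

Finally, Lemma 3.5 with $r=0$ gives error at most $15\eta\le\alpha$, except with probability $\beta$. The three exceptional probabilities sum to $3\beta$. ∎
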